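# Sparse Spanners, MIS, and Maximal Matching in Logarithmic Time Need $n^{2-o(1)}$ Messages in CONGEST KT₁, Even with Constant Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the $\mathsf{KT}_1$ assumption, nodes know the IDs of their neighbors, and fingerprinting can make most communication unnecessary. We show that this saving is essentially unavailable to very fast algorithms for three basic problems.

Consider a $\tau$-round $\mathsf{CONGEST}$ algorithm that errs with probability at most $1/10$ on connected $n$-node graphs of maximum degree at most $\Delta$. Suppose it computes a connected spanning subgraph, a maximal independent set (MIS), or a maximal matching. We prove that, on some input, its expected number of messages, plus $n$, plus (for the first problem) the expected number of output edges, is at least
$$\frac{n\Delta}{2^{O(\sqrt{\tau\log(\tau+1)})}\,\log^2 n}.$$
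The algorithm may use shared randomness and compute arbitrarily with IDs.

For $\tau=o(\log^2 n/\log\log n)$, this gives $n^{2-o(1)}$ messages for MIS, for maximal matching, and for spanners of any stretch with $n^{2-\Omega(1)}$ edges. In this time range, the classical algorithms of Baswana and Sen, Luby, and Israeli and Itai are therefore message-optimal up to a factor $n^{o(1)}$. This answers, for such running times and up to that factor, Robinson's question of whether the $\Omega(m)$ barrier for spanners survives under $\mathsf{KT}_1$.

## 1 Introduction

The standard fast algorithms for spanners [BS07, EN19], MIS [Lub86, ABI86], and maximal matching [II86] may communicate over all $m$ edges of the network. When nodes know nothing about their neighbors, even broadcast costs $\Omega(m)$ messages [KPP+15].

Under the $\mathsf{KT}_1$ assumption, each node starts with the IDs of its neighbors. The $\Omega(m)$ barrier then persists for algorithms that only compare IDs [AGPV90, PPPR21], but it fails in general. King, Kutten, and Thorup [KKT15] construct a spanning tree with $\tilde O(n)$ messages. Their Monte Carlo algorithm adds up fingerprints of edges, so that an edge cancels when both of its endpoints contribute it. With exponentially many rounds, every graph problem can be solved with $\tilde O(n)$ messages [Rob21, Appendix A]. A general lower bound must therefore restrict the running time and must withstand fingerprinting.

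Robinson [Rob21] introduced the local information cost for this purpose. He proved that polynomial-time algorithms need $\tilde\Omega(n^{1+1/(2t)}/t^2)$ bits to construct a $(2t-1)$-spanner of near-optimal size, and asked whether the full $\Omega(m)$ barrier holds. He also observed that his measure cannot exceed the total size of the output. Pai, Pandurangan, Pemmaraju, and Robinson [PPPR21] asked whether MIS can be solved with $o(m)$ messages. For general algorithms they proved a lower bound of $\Omega(n)$.

We prove nearly quadratic lower bounds for these problems in the time range where their standard algorithms run.

### 1.1 Our Results

**Theorem 1.** *There is a constant $c$ such that the following holds for all $\tau\ge1$ and $\Delta\le n$, where $\Gamma(\tau)=2^{c\sqrt{\tau\log(\tau+1)}}$. Consider a $\tau$-round $\mathsf{CONGEST}$ $\mathsf{KT}_1$ algorithm that, on every connected $n$-node graph of maximum degree at most $\Delta$, computes with probability at least $9/10$*

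*(a) a connected spanning subgraph, (b) an MIS, or (c) a maximal matching.*

*Let $M$ be the maximum, over these graphs, of the expected number of messages, to which in case (a) we add the expected number of output edges. Then*
$$M+n\ \ge\ \frac{n\Delta}{\Gamma(\tau)\log^2 n}.$$

Setting $\Delta=n$ gives the following consequences. Each concerns error probability at most $1/10$ and a fixed $\varepsilon>0$.

- **Spanners.** In $o(\log^2n/\log\log n)$ rounds, computing a spanner of any finite stretch with $O(n^{2-\varepsilon})$ expected edges takes $n^{2-o(1)}$ messages. In constantly many rounds it takes $\Omega(n^2/\log^2n)$ messages. For comparison, [BS07] computes a $(2t-1)$-spanner in $O(t^2)$ rounds with $O(tm)$ messages.
- **Symmetry breaking.** In $o(\log^2n/\log\log n)$ rounds, MIS and maximal matching take $n^{2-o(1)}$ messages. The algorithms of [Lub86, ABI86, II86] use $O(\log n)$ rounds and $O(m\log n)$ messages.
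- **The price of saving messages.** An algorithm for any of these problems with $M=O(n^{2-\varepsilon})$ needs $\Omega(\log^2n/\log\log n)$ rounds.

The theorem gives nothing once $\tau$ exceeds a large constant times $\log^2 n/\log\log n$, and it does not apply to the congested clique. The bound of [Rob21] is much smaller, but it covers both polynomial time and the clique. Some restriction on time is necessary in case (a), by [KKT15].

### 1.2 Technical Approach of the Lower Bound

Our graph contains chains of $\tau+2$ layers. Consecutive layers are joined by random bipartite graphs, and IDs are assigned at random. We show that one extra edge between first-layer nodes goes unnoticed (Theorem 2).

Given enough time, a chain would find this edge by adding up the fingerprints of all its nodes. Within $\tau$ rounds, however, the last layer cannot be heard, so its edges remain in the sum as noise. A node in the preceding layer could remove this noise only by learning which of its neighbors lie in which direction, and that is expensive. The difficulty is to carry this intuition through every layer when messages are nonlinear and adaptive.

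Once a transcript is fixed, the consistent graphs are described by a product $\prod_v f_v$, where $f_v$ depends on the neighbor set of $v$. We measure how strongly each possible neighbor influences $f_v$, and prove two inequalities.

1. *Across a node.* Inward and outward neighbors have nearly the same average influence, because a short local transcript says little about which are which.
2. *Across an edge.* Its influence at the inner endpoint is not much larger than its influence at the outer endpoint.

Influences vanish at the silent last layer. Together, the inequalities make them small at the first layer.

The second inequality is false for the original functions, as parity checks show. We enforce it by decomposing the product into a sum of other nonnegative products. An edge with signed influences $r$ and $r'$ at its endpoints contributes a factor $1+rr'$. When these influences are small and unequal, scaling one up and the other down preserves the factor and increases the entropy of the conditional distribution of the graph. Little entropy was lost to begin with, so this cannot happen often.

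Scaling fails near $|r|=1$, where it would create negative probabilities. Our main technical step, Lemma 2, is a nonnegative substitute that loses only a factor $1+O(1/J)$ per layer. Using it costs a factor $J^{O(J)}$ overall. Balancing these two losses gives $\Gamma(\tau)$.

### 1.3 Can We Use Two Parties or the Local Information Cost?

Suppose two parties split the nodes, each knowing the edges incident to its own nodes. They can compute a sparse $3$-spanner with $O(n\log n)$ bits [Rob21]. They can compute an MIS with $O(n)$ bits: one party announces an MIS of its side, and the other extends it. A direct two-party reduction therefore cannot give Theorem 1. Neither can a measure bounded by the output size, which for MIS is $n$ bits.

### 1.4 Additional Related Work

Time–message trade-offs for sparse connected subgraphs appear in [GP18, GK18] and, recently, in [IKM26]. With $n^{2-\Omega(1)}$ messages, their time bounds are polynomial in $n$. With unbounded messages, constant-stretch spanners can be built in constant time using $O(n^{1+\varepsilon})$ messages [BEIK19]. Dufoulon et al. [DPP+24] obtain strong $\mathsf{KT}_1$ lower bounds for optimization problems through two-party reductions. Robinson and Tan [RT26] prove sketching lower bounds for connectivity with very small error. Khoury and Schild [KS26] show that the *round* complexity of Luby's algorithm is nearly optimal.

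Several of our ideas have earlier sources. Hiding a necessary edge among others by random IDs follows [Rob21]. A random chain of dense layers with a planted edge is the hard instance for Gaussian spanner sketches in [AKY23]. Rescaling along an edge is a gauge transformation [CC06], and balancing all edges resembles the minimal canonical form of a tensor network [AMN+23]. For large influences, Lemma 2 uses the minimum and maximum operations familiar from shifting [Fra83]. Conditioning to remove correlations comes from [Mon08, RT12], and bounding selection bias by information from [RZ16].

### 1.5 Roadmap

Section 2 fixes the model. Section 3 develops the decomposition. Section 4 describes the lower bound graph, and Section 5 proves the main results. Appendix A lists the standard inequalities that we use.

## 2 The Distributed Computing Model

The network is a graph whose nodes have the IDs $1,\dots,n$. A node initially knows $n$, $\Delta$, $\tau$, its own ID, and the set of IDs of its neighbors. All nodes can read a shared random string $\rho$. In each synchronous round, a node may send a message of $O(\log n)$ bits to each neighbor, and these messages may differ. Local computation is unrestricted. Constants may depend on the constant in the message size.

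After round $\tau$, each node produces its output. In case (a), this is a set of incident edges, and an edge belongs to the subgraph if *either* endpoint outputs it. In case (b), a node outputs whether it is in the MIS. In case (c), it outputs its partner or "unmatched". We extend the node programs arbitrarily so that they are defined for all neighbor sets and all incoming messages.

Entropies and divergences use natural logarithms. We write $\operatorname{avg}_A t$ for the average of the numbers $t_w$ over $w\in A$.

## 3 Refining a Product of Local Functions

Let $V_0$ be a finite set of nodes. Certain pairs of nodes are *slots*, each with a designated lower and upper endpoint. Certain other pairs form a fixed *frame*.

A *configuration* $G$ assigns a bit $G_e$ to every slot $e$. We identify it with the graph consisting of the frame and the slots with $G_e=1$. Let $G_v$ be the vector of bits of the slots at $v$, and let $N_G(v)$ be the neighbor set of $v$. Throughout, $uu'$ denotes a pair that is neither a slot nor in the frame.

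### 3.1 States and Splits

**Definition 1.** A *state* is a family $F=(f_v)_{v\in V_0}$ of functions $f_v:2^{V_0}\to[0,\infty)$. For uniform $G$, put
$$Z(F)=\mathbf E\prod_v f_v(N_G(v)),\qquad Z^{uu'}(F)=\mathbf E\prod_v f_v(N_{G+uu'}(v)).$$
If $Z(F)>0$, its *posterior* $\mu$ gives $G$ probability proportional to $\prod_v f_v(N_G(v))$.

Let $D$, $D_v$, and $D_e$ be the KL divergences from uniform of the laws of $G$, $G_v$, and $G_e$ under $\mu$. For a slot $e=\{v,w\}$, let $I_e=\mathbf I[G_v:G_w\mid G_e]$. Every slot has two endpoints, so Shearer's inequality gives
$$\Sigma:=2D-\sum_v D_v\ \ge\ 0.$$

For nodes $v,w$ and $S\subseteq V_0$, define
$$a_{vw}(S)=\frac{f_v(S\cup\{w\})+f_v(S\setminus\{w\})}2,\qquad r_{vw}(S)=\frac{f_v(S\cup\{w\})-f_v(S\setminus\{w\})}{2a_{vw}(S)},$$
with $r_{vw}(S)=0$ when $a_{vw}(S)=0$. We call $r_{vw}\in[-1,1]$ the *influence* of $w$ at $v$. Neither quantity depends on whether $w\in S$.

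A *factorization* consists of finitely many nonnegative functions $X_y,Y_y$ on $[-1,1]$ with
$$\sum_y X_y(r)Y_y(r')=1+rr',$$
together with a positive reference distribution $\omega$ on the symbols $y$. For $1+rr'>0$, define distributions $p$ and $b$ by
$$p_y=\frac{X_y(r)Y_y(r')}{1+rr'},\qquad b_\pm=\frac{(1\pm r)(1\pm r')}{2(1+rr')}.$$
The *cost* of the factorization is $\Lambda(r,r')=\mathrm{KL}(p\|\omega)-\mathrm{KL}(b\|\mathrm{unif})$.

**Definition 2.** We use two ways of splitting a state into children.

- A *node split* at $w$ has one child for each value of $G_w$. Substitute this value for the corresponding coordinates in all functions, and divide $f_w$ by the number of possible values.
- A *slot split* at a slot with lower endpoint $v$ and upper endpoint $w$ has one child for each symbol $y$ of a factorization. Replace $f_w$ by $a_{wv}X_y(r_{wv})$, and $f_v$ by $a_{vw}Y_y(r_{vw})$.

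For a slot split, abbreviate $r=r_{wv}(N_G(w))$ and $r'=r_{vw}(N_G(v))$. Averaging $f_wf_v$ over $G_e$ gives $a_{wv}a_{vw}(1+rr')$. Hence, for both kinds of split, $Z$ and $Z^{uu'}$ are the sums of their values on the children. A *random child* is chosen with probability proportional to its value of $Z$.

**Lemma 1.** *Let $D'$ and $\Sigma'$ refer to a random child.*

1. *For a node split at $w$, we have $\mathbf E D'\le D$ and $\mathbf E\Sigma'\le\Sigma-\sum_{e\ni w}I_e$.*
2. *For a slot split, we have $\mathbf ED'-D\le\mathbf E_\mu\Lambda(r,r')$ and $\mathbf E\Sigma'\le\Sigma+2(\mathbf ED'-D)+2$.*

*Proof.* A node split conditions $\mu$ on $G_w$ and then replaces $G_w$ by fresh uniform bits. By the chain rule, $\mathbf ED'=D-D_w$, and $D_w'=0$. If $e=\{v,w\}$ is a slot, then
$$\mathbf H[G_v\mid G_w]=\mathbf H[G_v]-\mathbf H[G_e]-I_e,$$
so $\mathbf ED_v'=D_v-D_e+I_e$. For every other $v\ne w$, convexity gives $\mathbf ED_v'\ge D_v$. Since $\sum_{e\ni w}D_e\le D_w$, part 1 follows.

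For part 2, let $G_{-e}$ denote all bits except $G_e$. Given $G_{-e}$, the bit $G_e$ has law $b$. A slot split draws $y$ from $p$, conditions on $y$, and replaces $G_e$ by a fresh bit. Therefore
$$\mathbf ED'-D=\mathbf I[y:G_{-e}]-\mathbf E_\mu\mathrm{KL}(b\|\mathrm{unif})\le\mathbf E_\mu\Lambda(r,r').$$
Conditioning does not decrease any $D_x$ in expectation. Replacing $G_e$ decreases only $D_v$ and $D_w$, each by at most $\ln2$. ∎

### 3.2 A Nonnegative Substitute for Rescaling

Write $T=|rr'|(|r|+|r'|)$ for the third-order error term.

**Lemma 2.** *There is an absolute constant $C_1$ such that the following holds for every sufficiently large integer $J$ and every $\delta\in[e^{-J^2},J^{-2}]$. There are a function $\varphi$ with $r^2/2\le\varphi(r)\le2r^2$ and $J$ factorizations, each with five symbols, whose average cost satisfies*
$$\bar\Lambda(r,r')\le\frac{\varphi(r)-\varphi(r')}{J}+\frac{C_1(r^2+r'^2)}{J^2}+J^{5J}T+4\delta. \tag{1}$$

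*Proof.* Put $\sigma=1/J$, $K=J^3$, and $\beta=(1-\sigma)/(1+\sigma)$. There is one factorization for each $j\in\{2,\dots,J+1\}$. Fix $j$, let $\epsilon=K^{-j}$, and let
$$h=|r|\,\mathbf 1[|r|>\epsilon],\qquad h'=|r'|\,\mathbf 1[|r'|>K\epsilon].$$
Let $s\in\{+,-\}$ be the sign of $r'$, chosen arbitrarily when $r'=0$.

**The factorization.** The three main symbols $+,-,*$ have weights $\eta_\pm=(1-\sigma)/2$ and $\eta_*=\sigma$. For them, set $X_y=\eta_yx_y$ and $Y_y=z_y$, where
$$x_\pm=1+\frac{\sigma h\pm r}{1-\sigma},\qquad x_*=1-h,$$
$$z_\pm=1\pm r'-(1-\beta)h'\,\mathbf 1[s=\pm],\qquad z_*=1+(1-2\epsilon)\beta h'.$$
The two correction symbols $c_\pm$ have
$$X_{c_\pm}=x_\pm-(1-2\epsilon)x_*=\frac{h\pm r}{1-\sigma}+2\epsilon(1-h),\qquad Y_{c_\pm}=\sigma\beta h'\,\mathbf 1[s=\pm].$$
Distinguishing $h=0$ from $h=|r|$ shows that all these functions are nonnegative.

With $z^0_\pm=1\pm r'$ and $z^0_*=1$, direct calculation gives $\sum_y\eta_yx_yz_y^0=1+rr'$. Since $\eta_\pm(1-\beta)=\sigma\beta$, replacing $z^0$ by $z$ subtracts exactly $X_{c_s}Y_{c_s}$. So this is a factorization.

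Let $\omega_y=(1-2\delta)\eta_y$ on the main symbols and $\omega_{c_\pm}=\delta$. All reference probabilities are at least $\delta$, so $\Lambda\le J^2$. If $|rr'|>1/2$, then $T\ge1/2$ and (1) follows. Assume from now on that $|rr'|\le1/2$.

**The corrections are cheap.** Only $c_s$ can occur among the correction symbols. We have $X_{c_s}\le4(\epsilon+h)$ and $1+rr'\ge1/2$, so $p_{c_s}\le8\sigma h'(\epsilon+h)$. The definition of $h'$ gives
$$\epsilon h'\le r'^2/K,\qquad |r|h'\le T/\epsilon. \tag{2}$$
Consequently,
$$p_{c_s}\ln(1/\delta)\le8\sigma^2r'^2+8JT/\epsilon. \tag{3}$$

Let $\Phi(x)=x\ln x-x+1$, so that $0\le\Phi(x)\le(x-1)^2$ for $x\ge0$. Then
$$\mathrm{KL}(p\|\omega)\le\sum_{y\in\{+,-,*\}}\eta_y\,\Phi\!\left(\frac{x_yz_y}{1+rr'}\right)+4\delta+p_{c_s}\ln(1/\delta). \tag{4}$$

**Separating the endpoints.** We use the identity
$$\Phi(xz)=\Phi(x)+\Phi(z)+(x-1)(z-1)+(z-1)\Phi(x)+(x-1)\Phi(z).$$
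Suppose $x-1=O(|r|)$ and $z-1=O(|r'|)$. Apply the identity to $x$ and $z$, and then to $xz$ and $1/(1+rr')=1+O(|rr'|)$. This yields
$$\Phi\!\left(\frac{xz}{1+rr'}\right)=\Phi(x)+\Phi(z)+(x-1)(z-1)+O(T). \tag{5}$$
In particular, with $\kappa(t)=\frac12(\Phi(1+t)+\Phi(1-t))$,
$$\mathrm{KL}(b\|\mathrm{unif})=\kappa(r)+\kappa(r')+rr'+O(T).$$
Moreover, $\sum_y\eta_y(x_y-1)(z_y-1)=rr'+O(|r|h')$, because the sum equals $rr'$ for $z^0$ and $|z_y-z_y^0|\le h'$.

Write $\Phi_x=\sum_y\eta_y\Phi(x_y)$ and $\Phi_z=\sum_y\eta_y\Phi(z_y)$. Combining (2)–(5), the terms $rr'$ cancel. Since $1/\epsilon\le J^{3J+3}$, for large $J$ we obtain
$$\Lambda\le(\Phi_x-\kappa(r))+(\Phi_z-\kappa(r'))+8\sigma^2r'^2+J^{5J}T+4\delta. \tag{6}$$

**Large influences.** For $q\in[1/4,3/4]$ and $t\in[0,1]$, let
$$\psi(q,t)=q\,\Phi(1-t)+(1-q)\,\Phi\!\left(1+\frac{qt}{1-q}\right).$$
Then $\psi(1/2,t)=\kappa(t)$ and $0\le\partial_q^2\psi\le64t^2$. Hence
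$$\psi\!\left(\tfrac{1\pm\sigma}2,t\right)=\kappa(t)\pm\sigma\lambda(t)+O(\sigma^2t^2),$$
where
$$\lambda(t)=\tfrac12\big(\Phi(1-t)-\Phi(1+t)\big)+t\ln(1+t)\in[t^2/2,\,2t^2].$$

If $h>0$, then $x_y=1-h$ on two symbols of total weight $(1+\sigma)/2$, and $x_y=1+h/\beta$ on the third. Thus $\Phi_x=\psi(\frac{1+\sigma}2,h)$.

If $h'>0$, then $z_y=1-h'$ on a symbol of weight $(1-\sigma)/2$, and $1\le z_y\le1+\beta h'$ on the other two. Thus $\Phi_z\le\psi(\frac{1-\sigma}2,h')$.

**Small influences.** We have $\kappa(t)=t^2/2+O(t^4)$ and $K\epsilon\le\sigma$. If $h=0$, then
$$\Phi_x=(1-\sigma)\,\kappa\!\left(\frac r{1-\sigma}\right)=\kappa(r)+\frac{\sigma r^2}2+O(\sigma^2r^2).$$
If $h'=0$, then
$$\Phi_z=(1-\sigma)\kappa(r')=\kappa(r')-\frac{\sigma r'^2}2+O(\sigma^2r'^2).$$

**Averaging.** Define $\varphi_j(r)=r^2/2$ for $|r|\le K^{-j}$, and $\varphi_j(r)=\lambda(|r|)$ otherwise. By (6), the $j$-th factorization has cost at most
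$$\sigma\big(\varphi_j(r)-\varphi_{j-1}(r')\big)+O(\sigma^2)(r^2+r'^2)+J^{5J}T+4\delta.$$
Set $\varphi=\frac1J\sum_{j=2}^{J+1}\varphi_j$. The average of the $\varphi_{j-1}(r')$ is at least $\varphi(r')-2\sigma r'^2$, since the two sums differ only in their end terms. This proves (1). ∎

### 3.3 Stable States

Fix $J$ and $\delta$ as in Lemma 2, and a parameter $d\ge1$.

**Definition 3.** A state is *stable* if:

- **(S1)** no slot split using one of the $J$ factorizations decreases $D$ by at least $\delta$ in expectation;
- **(S2)** $\sum_{e\ni w}I_e\le\delta^2d$ for every node $w$.

To *refine* a state, repeat the following until it is stable. Choose the first violation in a fixed order, perform the corresponding slot or node split, and pass to a random child.

**Lemma 3.** *Refinement of a state $F$ terminates. Let $\nu_1$ and $\nu_2$ count its slot and node splits, and let $F^*$ be the final state. Then*
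$$\mathbf ED(F^*)\le D(F),\qquad \mathbf E\nu_1\le\frac{D(F)}\delta,\qquad \mathbf E\nu_2\le\frac{4D(F)}{\delta^3d}.$$

*Proof.* Call a slot dead if neither endpoint's function depends on it. Dead slots remain dead. A dead slot cannot violate (S1), and a node whose slots are all dead cannot violate (S2). Every split therefore kills a new slot, and the process is a finite tree.

Since $D\ge0$, Lemma 1 gives the first two bounds. Since $0\le\Sigma\le2D$, it also gives $\delta^2d\,\mathbf E\nu_2\le2D(F)+2\mathbf E\nu_1$. ∎

Put $\theta=J^{-12J}$, and define the *capped influence*
$$\iota_{vw}=\min\{\theta,\ \mathbf E_\mu\varphi(r_{vw}(N_G(v)))\}.$$

**Lemma 4.** *There is an absolute constant $C$ such that, for all sufficiently large $J$, the following holds in a stable state. Every slot $e$ with lower endpoint $v$ and upper endpoint $w$ satisfies*
$$\iota_{vw}\le(1+C/J)\,\iota_{wv}+J^{6J}\big(\delta+\sqrt{I_e}\big)+8D_e.$$

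*Proof.* Let $\alpha=\mathbf E_\mu\varphi(r)$ and $\alpha'=\mathbf E_\mu\varphi(r')$. The claim is immediate if $\alpha>\theta$ or $D_e>1/8$, so assume otherwise.

By Pinsker's inequality, each value of $G_e$ has probability at least $1/4$. Also, the law of $(G_v,G_w)$ is within total variation distance $\sqrt{I_e}$ of the coupling that makes them independent given $G_e$. Under that coupling, $\mathbf E[g(r)g'(r')]\le4\,\mathbf Eg(r)\,\mathbf Eg'(r')$ for all nonnegative $g,g'$. Using $T\le2$ and Cauchy–Schwarz,
$$\mathbf E_\mu T\le4\big(\mathbf E|r|\,\mathbf Er'^2+\mathbf Er^2\,\mathbf E|r'|\big)+2\sqrt{I_e}\le O(\sqrt\theta)(\alpha+\alpha')+2\sqrt{I_e}.$$
By (S1) and Lemma 1, $\mathbf E_\mu\bar\Lambda\ge-\delta$. Since $J^{5J}\sqrt\theta=J^{-J}$, inequality (1) gives
$$-\delta\le\frac{\alpha-\alpha'}J+\frac{O(\alpha+\alpha')}{J^2}+2J^{5J}\sqrt{I_e}+4\delta.$$
Rearranging bounds $\alpha'$, and hence $\iota_{vw}$, as claimed. ∎

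## 4 A Lower Bound Construction

Let $\ell=\tau+1$. A *gadget* has three *chains*. Chain $k$ consists of cells $L_{k,0},\dots,L_{k,\ell}$. The cell $L_{k,0}$ has $2d$ nodes, and the others have $d$ nodes each. Nodes in $L_{k,i}$ have *level* $i$, and $U$ is the set of the $6d$ nodes of level $0$.

The gadget uses a fixed set $V_0$ of $n_0=3(\ell+2)d$ IDs. Its *layout* $\xi$ is a uniformly random partition of $V_0$ into these cells. The slots are all pairs with lower endpoint in $L_{k,i}$ and upper endpoint in $L_{k,i+1}$. The configuration $G$ is uniform.

For MIS, the frame joins every two level-$1$ nodes in different chains. For the other problems, it is empty. The gadget is embedded in an $n$-node network whose remaining edges touch it only at level $\ell$.

The *truncated transcript* $\Pi$ lists the following items:

- every message sent by a level-$i$ node in a round at most $\ell-i$, with its round, sender, and receiver;
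- the outputs of the nodes in $U$, with one item per output edge in case (a).

Each item takes $O(\log n)$ bits when $\tau\le n$. Level-$\ell$ nodes send no listed messages. Let $\Pi_v$ consist of the level of $v$ and the items that $v$ sends, receives, or outputs.

**Lemma 5.** *Fix $\rho$, $\xi$, and a possible value $\pi$ of $\Pi(G)$. There is a state $F_\pi$ such that, for all distinct $u,u'\in U$,*
$$Z(F_\pi)=\Pr_G[\Pi(G)=\pi],\qquad Z^{uu'}(F_\pi)=\Pr_G[\Pi(G+uu')=\pi].$$
*Each $f_v$ is Boolean and is determined by $(\rho,v,\pi_v)$. At level $\ell$, we have $f_v\equiv1$. The transcript does not depend on the rest of the network.*

*Proof.* Let $v$ have level $i<\ell$. Start its program with neighbor set $S$, and feed it the incoming messages listed in $\pi_v$. Set $f_v(S)=1$ if it sends exactly its listed messages in rounds up to $\ell-i$ and, when $i=0$, produces its listed output.

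These actions depend only on messages received in rounds up to $\ell-i-1$. In both $G$ and $G+uu'$, all neighbors of $v$ have level at most $i+1$, so all such messages belong to the truncated transcript. Induction on the rounds shows that the transcript equals $\pi$ exactly when every $f_v$ evaluates to $1$. ∎

## 5 The Cost of Noticing One Edge

Let $B$ be $n_0$ plus the expected number of items in $\Pi(G)$.

**Theorem 2.** *There is a constant $c_0$ such that the following holds for every $\tau$-round algorithm and either frame. If*
$$B\le\frac{d^2}{2^{c_0\sqrt{\ell\log\ell}}\log^2n},$$
*then, for a uniformly random pair of distinct nodes $u,u'\in U$,*
$$\mathbf E_{\rho,\xi,u,u'}\ d_{\mathrm{TV}}\big(\Pi(G),\Pi(G+uu')\big)\le\frac1{100}.$$
*The total variation distance is taken over the randomness of $G$.*

### 5.1 Proof of Theorem 2

**High-level overview.** We refine the state of the actual transcript. Each resulting function still has a short description (Lemma 6), so it cannot separate the two sides of its node (Lemma 7). Alternating this fact with Lemma 4 carries small influence from level $\ell$ to level $0$. Lemma 8 then transfers it to the absent edge $uu'$.

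Let $J$ be the least integer with $J\ge J_0$ and $J^2\ln J\ge\ell$, where $J_0$ is a sufficiently large constant. With $C$ from Lemma 4, set
$$\delta=J^{-(C+20)J}.$$
This lies in the range required by Lemma 2. Since $J\log J=O(\sqrt{\ell\log\ell})$, a suitable $c_0$ ensures
$$B\le\delta^6d^2/\log^2n. \tag{7}$$
As $B\ge d$, we also have $d\ge\delta^{-6}$.

Sample $\rho$, $\xi$, and $\Pi$, and refine $F_\Pi$. From now on, $f_v,\mu,D_v,\iota_{vw}$, and so on refer to the final state. Unsubscripted expectations include this whole experiment.

The *record* $R_v$ consists of $\Pi_v$ and the sequence of operations applied to $f_v$. An operation is specified by the other endpoint of the affected slot, together with either the substituted bit, or the factorization, the symbol, and the role of $v$. Thus $(\rho,v,R_v)$ determines $f_v$ up to a positive scalar, and it determines all influences at $v$.

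**Lemma 6.** *We have $\mathbf ED=O(\delta^6d^2)$. For a uniformly random node $v$ of any given level,*
$$\mathbf H[R_v]=O(\delta^3d),\qquad \mathbf ED_v=O(\delta^6d).$$

*Proof.* The initial posterior is uniform on the configurations with transcript $\Pi$. Its expected divergence is therefore
$$\mathbf H[\Pi\mid\rho,\xi]=O(B\log n).$$
Lemma 3 and (7) bound $\mathbf ED$. The bound on $\mathbf ED_v$ follows from $\sum_vD_v\le2D$, since each level has at least $d$ nodes.

A slot split adds two entries to the records, and a node split adds $O(d)$ entries. Each entry takes $O(\log n)$ bits. By Lemma 3, prefix-free encodings of all records have expected total length
$$O(\log n)\,\big(B+\mathbf E\nu_1+d\,\mathbf E\nu_2\big)=O(B\log^2n/\delta^3)=O(\delta^3d^2).$$
Averaging over the level proves the entropy bound. ∎

Let $\mathrm{in}_i$ be the expected average of $\iota_{vw}$ over slots with $v$ at level $i$ and $w$ at level $i-1$. Define $\mathrm{out}_i$ in the same way, with $w$ at level $i+1$. Functions at level $\ell$ remain constant under all splits, so $\mathrm{in}_\ell=0$.

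**Lemma 7.** *For $1\le i<\ell$, we have $\mathrm{in}_i\le\mathrm{out}_i+O(\delta)$.*

*Proof.* Choose a uniform level-$i$ node $v$, say in chain $k$. Put $A=L_{k,i-1}$ and $W=A\cup L_{k,i+1}$. Let $\mathcal C$ consist of $\rho$, $v$, $W$, and the frame neighbors of $v$. Given $\mathcal C$, the set $A$ is uniform among the subsets of $W$ of its size.

Draw $\gamma=\lceil\delta^{-2}\rceil$ independent samples $S_1,\dots,S_\gamma$ of $N_G(v)\cap W$ from $\mu$. For $w\in W$, let $t_w$ be the minimum of $\theta$ and the empirical average of $\varphi(r_{vw})$ on these samples, with the frame neighbors restored. Then
$$\mathbf E|t_w-\iota_{vw}|\le2\delta,$$
and the vector $t$ is determined by $(\mathcal C,R_v,S_1,\dots,S_\gamma)$.

Let $P$ be the joint law of $(\mathcal C,A,R_v,S_1,\dots,S_\gamma)$. Define $Q$ by keeping the law of $\mathcal C$ and the conditional marginals of $A$ and $R_v$, but making these two conditionally independent and drawing the $S_j$ as independent uniform subsets of $W$. By the chain rule, convexity, and Lemma 6,
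$$\mathrm{KL}(P\|Q)\le\mathbf I[A:R_v\mid\mathcal C]+\gamma\,\mathbf ED_v=O(\delta^3d).$$

Under $Q$, the vector $t$ is independent of $A$ given $\mathcal C$. By (A5), the event
$$\operatorname{avg}_A t>\operatorname{avg}_{W\setminus A}t+\delta$$
has $Q$-probability at most $2e^{-\Omega(\delta^2d)}$. By (A4) and $d\ge\delta^{-6}$, its $P$-probability is $O(\delta)$. Taking expectations proves the lemma. ∎

Now average Lemma 4 over the slots between levels $i$ and $i+1$. Each lower endpoint has $d$ such slots, so (S2) and Cauchy–Schwarz bound the average of $\sqrt{I_e}$ by $\delta$. The average of $D_e$ is at most $D/d^2$. Hence
$$\mathrm{out}_i\le(1+C/J)\,\mathrm{in}_{i+1}+O(J^{6J}\delta).$$
Alternating this with Lemma 7, and using $\ell\le J^2\ln J$, gives
$$\mathrm{out}_0\le\ell\,e^{C\ell/J}\cdot O(J^{6J}\delta)\le J^{(C+7)J}\delta=J^{-J}\theta. \tag{8}$$

**Lemma 8.** *For uniformly random distinct $u,u'\in U$,*
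$$\mathbf E\,\mathbf E_\mu\big|r_{uu'}(N_G(u))\big|=O(J^{-J}).$$

*Proof.* Let $u$ lie in chain $k$. Put $A=L_{k,1}$, $W=A\cup(U\setminus\{u\})$, and $\mathcal C=(\rho,u,W)$. Given $\mathcal C$, the set $A$ is a uniform $d$-subset of $W$. Draw one sample $S=N_G(u)\subseteq A$ from $\mu$, and put $t_w=|r_{uw}(S)|$ for $w\in W$.

Let $P$ be the law of $(\mathcal C,A,R_u,S)$. Define $Q$ by making $A$ and $R_u$ independent given $\mathcal C$, and drawing $S$ uniformly from the subsets of $A$. As before,
$$\mathrm{KL}(P\|Q)\le\mathbf H[R_u]+\mathbf ED_u=O(\delta^3d).$$

Under $Q$, we have $|S|\le2d/3$ except with probability $e^{-\Omega(d)}$. Given $(\mathcal C,R_u,S)$, the vector $t$ is fixed, and $A\setminus S$ is a uniform subset of $W\setminus S$ of size $d-|S|$. Its complement in $W\setminus S$ is $U\setminus\{u\}$. By (A5),
$$\operatorname{avg}_{U\setminus\{u\}}t\ \le\ \operatorname{avg}_{A\setminus S}t+\delta\ \le\ 3\operatorname{avg}_At+\delta$$
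except with $Q$-probability $3e^{-\Omega(\delta^2d)}$. By (A4), the exception has $P$-probability $O(\delta)$.

Finally, for $w\in A$ we have $\mathbf E_\mu|r_{uw}|\le\sqrt{2\theta}+\iota_{uw}/\theta$. This follows from Cauchy–Schwarz if $\iota_{uw}<\theta$, and is trivial otherwise. The expectation in the lemma is thus $O(\sqrt\theta+\mathrm{out}_0/\theta+\delta)$. Apply (8). ∎

To finish the proof, fix $\rho,\xi,u,u'$. Consider a final state $F^*$ and a configuration in the support of its posterior. Adding $uu'$ multiplies $f_u$ by
$$\frac{1+r_{uu'}}{1-r_{uu'}}\ \ge\ \max\{0,\,1-2|r_{uu'}|\},$$
and similarly for $f_{u'}$. Therefore
$$\min\{Z(F^*),Z^{uu'}(F^*)\}\ge Z(F^*)\big(1-2\mathbf E_\mu|r_{uu'}|-2\mathbf E_\mu|r_{u'u}|\big). \tag{9}$$

Over the leaves of the refinement tree of $F_\pi$, the values $Z(F^*)$ sum to $Z(F_\pi)$. The values $Z^{uu'}(F^*)$ sum to at most $Z^{uu'}(F_\pi)$, because children with $Z=0$ are omitted. By Lemma 5,
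$$1-d_{\mathrm{TV}}\big(\Pi(G),\Pi(G+uu')\big)\ \ge\ \sum_\pi\sum_{F^*}\min\{Z(F^*),Z^{uu'}(F^*)\}.$$
The probability of reaching a leaf $F^*$ is exactly $Z(F^*)$. Averaging (9) and applying Lemma 8 bounds the expected distance by $O(J^{-J})$. This is at most $1/100$ for large $J_0$. ∎

### 5.2 Lower Bounds for Distributed Algorithms

*Proof of Theorem 1.* Take $c$ sufficiently large. The claim is trivial unless $\Delta>\Gamma(\tau)\log^2n$, so assume this. Set
$$d=\left\lfloor\frac{\Delta}{3(\ell+2)}\right\rfloor.$$
Then $n_0\le\Delta$ and $d\ge100\log^2n$.

Sample $g=\lfloor n/n_0\rfloor$ independent gadgets on fixed disjoint blocks of IDs. Thread a path through one level-$\ell$ node of every chain and through all leftover nodes. The maximum degree is at most $5d\le\Delta$, even after adding an edge inside some $U$.

Except with probability $2n^2(3/4)^d\le n^{-10}$, any two nodes in the same cell have a common neighbor in each adjacent cell. In that case every chain, and hence the network, is connected. The exceptional inputs add at most $1$ to the expected number of transcript items.

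The values $B$ of the gadgets therefore sum to $O(M+n)$. If the theorem's inequality failed, some fixed gadget would have
$$B=O\!\left(\frac{M+n}{g}\right)=O\!\left(\frac{\ell^2d^2}{\Gamma(\tau)\log^2n}\right).$$
For large $c$, Theorem 2 applies to this gadget. Every event determined by $(\rho,\xi,u,u',\Pi)$ then has probabilities differing by at most $0.01$ with and without $uu'$. In each case below, the algorithm is correct with probability at least $0.89$, allowing for disconnected chains.

**(a) Connected spanning subgraphs.** With probability at least $2/3$, the nodes $u,u'$ lie in different chains. In this case, add $uu'$ and reroute the path to skip the chain of $u$. By Lemma 5, the rerouting does not affect $\Pi$. The edge $uu'$ is now a bridge, so a correct execution must output it at $u$ or $u'$. This event has probability at least $\frac23\cdot0.89$. Without $uu'$, it has probability $0$, a contradiction.

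**(b) MIS.** Without $uu'$, the frame forces an independent set to avoid at least two of the three cells $L_{k,1}$. By maximality, the corresponding cells $L_{k,0}$ lie entirely in the MIS. The random pair lies in their union with probability at least
$$\frac{4d(4d-1)}{6d(6d-1)}\ge0.4.$$
Both nodes thus join the MIS with probability at least $0.4\cdot0.89$. With $uu'$ present, this event is an error and has probability at most $0.11$, a contradiction.

**(c) Maximal matching.** Without $uu'$, the $6d$ nodes of $U$ have only $3d$ possible partners. A random pair is unmatched with probability at least
$$\frac{3d(3d-1)}{6d(6d-1)}\ge0.2.$$
Both nodes thus output "unmatched" with probability at least $0.2\cdot0.89=0.178$. With $uu'$ present, this violates maximality and has probability at most $0.11$, a contradiction. ∎

## 6 Future Work and Open Problems

Our bound stops just short of $\log^2n$ rounds because Lemma 2 has relative loss $O(1/J)$ while requiring influences as small as $J^{-\Theta(J)}$.

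**Open Problem 1.** Can $\Gamma(\tau)$ be replaced by a polynomial in $\tau$? This would extend the $n^{2-o(1)}$ bound to all $n^{o(1)}$-round algorithms.

For spanners, our argument uses only connectivity. With polynomial time, connectivity is cheap, so a lower bound has to use the stretch. We do not settle the polynomial-time question of [Rob21].

**Open Problem 2.** What is the exact exponent of the message complexity of $(2t-1)$-spanners of near-optimal size when polynomially many rounds are allowed?

## A Tools from Information Theory and Probability

We use the chain rule and convexity of KL divergence, together with the following standard facts. See [CT06] for (A1), (A3), and (A4).

**(A1)** Entropy is at most the expected length of a prefix-free encoding. For every fixed distribution $\omega$, we have $\mathbf I[Y:X]\le\mathbf E\,\mathrm{KL}(P_{Y\mid X}\|\omega)$.

**(A2)** *Shearer's inequality* [CGFS86]. If every coordinate of $G$ occurs in two of the subvectors $G_v$, then $\sum_v\mathbf H[G_v]\ge2\mathbf H[G]$.

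**(A3)** *Pinsker's inequality.* $d_{\mathrm{TV}}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

**(A4)** Data processing applied to the indicator of an event $\mathcal E$ gives
$$P(\mathcal E)\ln(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\ln2.$$

**(A5)** *Sampling without replacement* [Hoe63]. Fix $t\in[0,1]^W$. Let $A$ be a uniform subset of $W$ of a prescribed size, such that $A$ and $W\setminus A$ both have size $\Omega(|W|)$. Then
$$\Pr\big[|\operatorname{avg}_At-\operatorname{avg}_{W\setminus A}t|>\delta\big]\le2e^{-\Omega(\delta^2|W|)}.$$
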